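\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\diag}{diag}

\title{A stationary single-frequency cycle with independent stationary coordinates is Gaussian unless its period is 2, 3, 4, 6 or 8}
\author{Claude}
\date{Autonomous unpublished manuscript}

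\begin{document}
\maketitle

\begin{abstract}
We ask which pairs of mutually independent, strictly stationary processes $\{\alpha_t\}$ and $\{\beta_t\}$ make the cycle $y_t=\alpha_t\cos\lambda t+\beta_t\sin\lambda t$, $t\in\Z$, strictly stationary. No moments, linearity or mixing are assumed. If $\lambda\in(0,\pi]$ is not one of $\frac\pi4,\frac\pi3,\frac\pi2,\frac{2\pi}3,\frac{3\pi}4,\pi$, we prove that $\{y_t\}$ must be a Gaussian process, and we describe all such pairs. Each of the six frequencies is a true exception. At $\frac\pi4$ and $\frac{3\pi}4$ every $y_t$ must be Gaussian, yet the process need not be. We also treat strictly stationary sums of $K$ cycles with $2K$ independent, strictly stationary coordinates. There, every frequency that is an irrational multiple of $\pi$ has Gaussian coordinate processes. Outside a finite set of frequencies that depends only on $K$, the coordinates have Gaussian one-dimensional distributions.
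\end{abstract}

\section{Introduction}

A standard way to build a stochastic cycle with frequency $\lambda\in(0,\pi]$ is to take two independent stationary processes $\{\alpha_t\}$ and $\{\beta_t\}$, which we call the \emph{coordinates}, and to set
\begin{equation}
y_t=\alpha_t\cos\lambda t+\beta_t\sin\lambda t,\qquad t\in\Z. \label{cycle}
\end{equation}
With zero means and a common autocovariance function, the result is weakly stationary. The coordinates are usually taken to be Gaussian. \citet{Lenart} points out what this costs: the amplitude $\mathrm{AMP}_t=\sqrt{\alpha_t^2+\beta_t^2}$ then has a fixed ratio of mean to standard deviation, $\mathrm{ICV}_{\mathrm{AMP}}=\sqrt{\pi/(4-\pi)}$. It is therefore natural to ask what else is available if one keeps independence and wants the whole law of the cycle to be invariant in time. Subsection 1.1 recalls what is known, Subsection 1.2 states our question and its answer, and Subsection 1.3 describes the layout.

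We first fix some terms. A process is \emph{strictly stationary} if its finite-dimensional distributions are invariant under time shifts. It is \emph{stationary up to order $m$} if its joint moments of order at most $m$ exist and are invariant. A process is \emph{Gaussian} if all its finite-dimensional distributions are, and constants count as Gaussian. We put
\[
N(\lambda)=\min\{n\ge1:\ n\lambda\in\pi\Z\},
\]
with $N(\lambda)=\infty$ if $\lambda/\pi$ is irrational. The \emph{period} of \eqref{cycle} is the least period of the sequence $e^{i\lambda t}$, if it has one. Thus $N(\lambda)\le3$ means $\lambda\in\{\pi,\frac{2\pi}3,\frac\pi2,\frac\pi3\}$, with periods $2,3,4,6$, and $N(\lambda)=4$ means $\lambda\in\{\frac\pi4,\frac{3\pi}4\}$, with period $8$.

\subsection{Earlier results}

Model \eqref{cycle} with independent Gaussian coordinates was used by \citet{Hannan} for seasonality and by \citet{PM} for cyclical long memory. The closest work to ours is \citet{Lenart}. His Remark 2.1 shows that several familiar non-Gaussian distributions destroy stationarity at order three or four. His Theorem 2.2 states that if $\alpha_t$ and $\beta_t$ are independent for each $t$ and $\{y_t\}$ is stationary up to any order, then $\alpha_t$ and $\beta_t$ have the same Gaussian distribution. This statement concerns a single date and requires all moments. It is made for every $\lambda$, but we shall see that four frequencies have to be removed.

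Results about a single date belong to the classical theory of characterizations. Maxwell's theorem treats independent $U,V$ for which $U\cos\theta+V\sin\theta$ has the same law for all real $\theta$; see \citet{Ejsmont} for a recent variant. \citet{Polya} and \citet{Linnik} treat two identically distributed linear forms in IID variables, and \citet{GO} allow matrix coefficients; see also \citet{KLR}. Without independence, finitely many Gaussian projections do not imply joint Gaussianity \citep{MP}.

\subsection{The question and the main results}

Gaussian marginals leave the dynamics open. They are compatible with non-Gaussian copulas, random coefficients and regime switching. Our question, which we have not found in the literature, is the following. \emph{Can a strictly stationary cycle with independent, strictly stationary coordinates be a non-Gaussian process?}

Only the scalar series $\{y_t\}$ is required to be stationary. Nothing is assumed about its joint law with the companion series $-\alpha_t\sin\lambda t+\beta_t\cos\lambda t$. A time shift multiplies the coordinates at different dates by different factors, so Maxwell's theorem cannot be applied to linear combinations over time. In fact the answer for processes differs from the answer for marginals:
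\begin{center}
\begin{tabular}{llcc}
\hline
$N(\lambda)$ & period & must $y_t$ be Gaussian? & must $\{y_t\}$ be Gaussian?\\
\hline
$1,2,3$ & $2,3,4,6$ & no & no\\
$4$ & $8$ & yes & no\\
$5,6,\dots,\infty$ & any other, or none & yes & yes\\
\hline
\end{tabular}
\end{center}

The column on marginals is obtained with Linnik's transform method, and we claim no novelty for that method. Our main contribution is the last column. Its proof shows that the non-quadratic part of the cumulant generating function of a minimal counterexample is invariant under certain diagonal scalings. Convexity then rules out every interaction between three or more phases $\lambda t$ that are distinct modulo $\pi$. When $N(\lambda)\ge4$, an interaction between two phases survives only at period 8.

We then consider strictly stationary sums of $K$ cycles whose coordinates are all independent and strictly stationary. Here the time dependence of one component may cancel that of another. We prove that the coordinates are nevertheless Gaussian processes when $\lambda_j/\pi$ is irrational, and that they have Gaussian marginals when $N(\lambda_j)$ exceeds a bound depending only on $K$.

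\subsection{Article structure}

Section 2 contains the theorems and the examples that show their sharpness. Section 3 draws consequences for models in use. The remaining proofs are collected in the Appendix.

\section{Theoretical results}

\subsection{Single-frequency case}

\begin{assumption}\label{ass1}
The real processes $\{\alpha_t\}$ and $\{\beta_t\}$ are strictly stationary and independent of each other, and $\{y_t\}$ is given by \eqref{cycle} with $\lambda\in(0,\pi]$.
\end{assumption}

\begin{theorem}\label{main}
Let Assumption \ref{ass1} hold and let $5\le N(\lambda)\le\infty$. Then $\{y_t\}$ is strictly stationary if and only if
\begin{itemize}
\item[i)] $\{\alpha_t\}$ and $\{\beta_t\}$ have zero means, finite variances and the same autocovariance function $\gamma$, and
\item[ii)] the families $\{\alpha_t:\cos\lambda t\ne0\}$ and $\{\beta_t:\sin\lambda t\ne0\}$ are Gaussian.
\end{itemize}
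In that case $\{y_t\}$ is the zero-mean Gaussian process with autocovariance function $\gamma(\tau)\cos\lambda\tau$. In particular, if $\lambda/\pi$ is irrational, both coordinates are then Gaussian processes.
\end{theorem}

At a rational multiple of $\pi$, the dates left out in ii) cannot be put back.

\begin{example}
Let $5\le N=N(\lambda)<\infty$. Take IID blocks of length $N$, each a standard Gaussian vector conditioned on the product of its entries being positive. As is well known, any $N-1$ entries of such a block are IID standard Gaussian. Concatenate the blocks and shift them by an independent uniform element of $\{1,\dots,N\}$. This gives a strictly stationary $\{\beta_t\}$ for which $\{\beta_t:t\notin N\Z\}$ is IID standard Gaussian. If $\{\alpha_t\}$ is IID standard Gaussian, then so is $\{y_t\}$. However, $\{\beta_t\}$ is uncorrelated and $E\,\mathrm{sgn}(\beta_1\cdots\beta_N)=1/N$, so it is not Gaussian.
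\end{example}

\citet{Lenart} argues by induction on the order of the moments, using stationarity up to order $m$ to identify the moments of order $m$. The next example shows that this cannot be done for joint moments.

\begin{example}
Let $\cos2\lambda=\frac14$. Then $\lambda/\pi$ is irrational, because $2\cos2\lambda$ is not an algebraic integer. For any $m\ge6$ we construct a cycle that satisfies Assumption \ref{ass1}, is stationary up to order $m$, and has a nonzero sixth cumulant.

Take a vector $(\xi_0,\xi_1,\xi_2,\xi_3)$ whose cumulants up to order $m$ are those of a standard Gaussian vector, except that $\mathrm{cum}(\xi_0,\xi_0,\xi_1,\xi_2,\xi_3,\xi_3)=\kappa\ne0$. For small $\kappa$ the required moments are obtained by adding to the Gaussian density a small polynomial restricted to the unit cube. With IID copies $\xi^{(s)}$ put $\alpha_t=\sum_{l=0}^3\xi_l^{(t-l)}$, and let $\{\beta_t\}$ be an independent copy of $\{\alpha_t\}$. Then $\{y_t\}$ is a white noise. Its only cumulants of orders $3,\dots,m$ that can be nonzero are those at the dates $s+t_l$, where $(t_1,\dots,t_6)=(0,0,1,2,3,3)$. They equal
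\[
\kappa\Big(\prod_{l}\cos\lambda(s+t_l)+\prod_l\sin\lambda(s+t_l)\Big)
=\text{const}+\frac{\kappa}{16}\,\mathrm{Re}\Big(e^{-i\lambda(4s+9)}\sum_l\zeta^{t_l}\Big),\qquad \zeta=e^{2i\lambda}.
\]
Now $\sum_l\zeta^{t_l}=\zeta(1+\zeta)(4\cos2\lambda-1)=0$. Hence these cumulants do not depend on $s$, and their common value is $\kappa\cos\lambda\cos2\lambda\cos^23\lambda\ne0$.
\end{example}

\subsection{Exceptional frequencies and the amplitude}

\begin{theorem}\label{exceptional}
Consider cycles that satisfy Assumption \ref{ass1}.
\begin{itemize}
\item[i)] If $N(\lambda)\ge4$ and $\{y_t\}$ is strictly stationary, then $\alpha_t$, $\beta_t$ and $y_t$ have the same zero-mean Gaussian distribution, and $\{y_{2t}\}$ is a Gaussian process.
\item[ii)] If $N(\lambda)=4$, there is a strictly stationary $\{y_t\}$ that is not a Gaussian process.
\item[iii)] If $N(\lambda)\le3$, there is a bounded, non-constant, strictly stationary $\{y_t\}$.
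\end{itemize}
\end{theorem}

Parts ii) and iii) are proved by the next two examples. The first uses the classical device of mixing Gaussian laws over their correlation \citep[see][]{SB}.

\begin{example}[Period 8]\label{ex8}
Let $\lambda\in\{\frac\pi4,\frac{3\pi}4\}$. Let $\{\eta_t\}$ be IID standard Gaussian, and let $\{\epsilon_t\}$ be independent of it and IID with values $\pm1$ and mean $\mu\in(-1,1)$. Put
\[
\alpha_t=\eta_t+\epsilon_t\eta_{t-1},\qquad \beta_t=\eta^*_t+\epsilon^*_t\eta^*_{t-1},
\]
where $(\eta^*,\epsilon^*)$ is an independent copy of $(\eta,\epsilon)$. Given all the signs, $\{y_t\}$ is zero-mean Gaussian with variance $2$ and no correlation beyond lag one. The conditional covariance of $y_{t-1}$ and $y_t$ is
\[
\epsilon_t\cos\lambda(t-1)\cos\lambda t+\epsilon_t^*\sin\lambda(t-1)\sin\lambda t .
\]
One of $\lambda(t-1)$ and $\lambda t$ is a multiple of $\pi/2$, so one of the two trigonometric products vanishes. The other equals their sum, which is $\cos\lambda$. The conditional covariances therefore form an IID sequence, and $\{y_t\}$ is strictly stationary. We have $E(y_0^2y_1^2)=5$, whereas a Gaussian pair with the same covariance matrix gives $4+\mu^2$.
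\end{example}

\begin{example}[Periods 2, 3, 4 and 6]\label{ex3}
Let both coordinates be IID in time. For $\lambda\in\{\frac\pi2,\pi\}$ take symmetric signs. Then $\{y_t\}$ is a sequence of IID signs and the amplitude is constant.

For $\lambda\in\{\frac\pi3,\frac{2\pi}3\}$ we use the identity
\begin{equation}
W+\epsilon\overset{d}{=}2W, \label{binary}
\end{equation}
where $W$ is uniform on $[-1,1]$ and $\epsilon$ is an independent symmetric sign. Take $\alpha_t\overset d=\sqrt3\,W$ and $\beta_t\overset d=\epsilon$. If $3\mid t$, then $y_t=\pm\alpha_t$. Otherwise $y_t\overset d=\frac{\sqrt3}2(W+\epsilon)$. Thus $\{y_t\}$ is IID uniform on $[-\sqrt3,\sqrt3]$.
\end{example}

Adding independent Gaussian coordinates with a common autocovariance function $\gamma$ preserves strict stationarity in these examples. By Cram\'er's theorem it also preserves non-Gaussianity. So the exceptions include processes with a pseudo-cyclical term $\gamma(\tau)\cos\lambda\tau$ in the autocovariance function.

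\begin{remark}
By Theorem \ref{exceptional} i), a nonzero strictly stationary cycle satisfying Assumption \ref{ass1} with $N(\lambda)\ge4$ has a Rayleigh amplitude, so $\mathrm{ICV}_{\mathrm{AMP}}=\sqrt{\pi/(4-\pi)}\approx1.91$. At periods 3 and 6, Example \ref{ex3} has $E(\mathrm{AMP}_t^2)=2$ and $E(\mathrm{AMP}_t)=1+\log(2+\sqrt3)/(2\sqrt3)$, which gives $\mathrm{ICV}_{\mathrm{AMP}}\approx4.5$.
\end{remark}

\begin{remark}
Example \ref{ex3} is stationary up to any order, so Theorem 2.2 of \citet{Lenart} fails when $N(\lambda)\le3$. For $N(\lambda)\ge4$ it holds if, as in its proof, the moments of the coordinates do not depend on $t$. Indeed, for even $n\ge4$ the $n$th cumulants of $\alpha_t$ and $\beta_t$ solve a homogeneous system whose determinant is, up to sign, the nonzero number $\Delta(n)$ in \eqref{Delta} below. So the symmetrized coordinates have Gaussian moments, and Cram\'er's theorem applies.

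A vector with Gaussian marginals is determined in law by its moments. Hence Theorems \ref{main} and \ref{exceptional} remain true if strict stationarity is replaced throughout by stationarity up to any order.
\end{remark}

\subsection{Multi-frequency case}

\begin{assumption}\label{ass2}
The $2K$ real processes $\{\alpha_{j,t}\}$, $\{\beta_{j,t}\}$, $j=1,\dots,K$, are mutually independent and strictly stationary, $\lambda_1,\dots,\lambda_K\in[0,\pi]$, and
\[
y_t=\sum_{j=1}^K\big(\alpha_{j,t}\cos\lambda_jt+\beta_{j,t}\sin\lambda_jt\big)
\]
is strictly stationary.
\end{assumption}

A zero frequency accounts for an arbitrary stationary noise term. The individual components are not assumed to be stationary, and they need not be.

\begin{example}[Monthly data]\label{monthly}
Let $\lambda_1=\pi/6$ and $\lambda_2=\pi/3$, and let all coordinates be IID in time. With independent copies of the variables in \eqref{binary}, take
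\[
\alpha_{1,t}\overset d=\beta_{1,t}\overset d=\epsilon,\qquad \alpha_{2,t}\overset d=W+\sqrt3\,W',\qquad \beta_{2,t}\overset d=2\epsilon/\sqrt3 .
\]
If $3\mid t$, then $y_t\overset d=\epsilon+W+\sqrt3\,W'$. Otherwise $y_t\overset d=\frac12(\epsilon+W)+\frac{\sqrt3}2(\epsilon'+W')+\epsilon''$. By \eqref{binary}, both variables have the law of $2W+\sqrt3\,W'$. So $\{y_t\}$ is IID, although the annual component has constant amplitude and $N(\lambda_1)=6$.
\end{example}

The next theorem limits this kind of compensation. It allows any rational relations among the frequencies, so it covers a fundamental frequency together with its harmonics.

\begin{theorem}\label{multi}
For every $K$ there is a finite $N_K$ such that the following holds under Assumption \ref{ass2}.
\begin{itemize}
\item[i)] If $N_K\le N(\lambda_j)\le\infty$, then $\alpha_{j,t}$ and $\beta_{j,t}$ are Gaussian random variables.
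\item[ii)] If $\lambda_j/\pi$ is irrational, then $\{\alpha_{j,t}\}$ and $\{\beta_{j,t}\}$ are Gaussian processes. The sum of all such components is a zero-mean stationary Gaussian process, and the sum of the other components is strictly stationary.
\end{itemize}
\end{theorem}

The bound has to grow with $K$, because a full set of seasonal frequencies always admits non-Gaussian coordinates.

\begin{theorem}\label{seasonal}
Let $q\ge2$ be an integer, $K=\lfloor q/2\rfloor$ and $\lambda_j=2\pi j/q$. For every $p<2$ close enough to $2$, Assumption \ref{ass2} can be satisfied with all coordinates IID in time, non-degenerate and symmetric $p$-stable. In particular, any admissible bound in Theorem \ref{multi} satisfies $N_K>2K+1$.
\end{theorem}

By Theorem \ref{exceptional}, the least integer value of $N_1$ is $4$. For $K\ge2$ our proof uses compactness and gives no explicit $N_K$. We also leave open whether, for $K\ge2$, a component with large but finite $N(\lambda_j)$ must be a Gaussian process.

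\section{Consequences for existing cyclical processes}

\subsection{Linear coordinates}
In Hannan's model the coordinates are autoregressions, and in the fractional sinusoidal waveform process of \citet{PM} they are fractional noises. Suppose that the two shock sequences are IID and independent of each other, with otherwise arbitrary distributions for which the coordinates are defined. The current shock is an independent summand of the coordinate. Hence, by Theorem \ref{exceptional} i) and Cram\'er's theorem, strict stationarity of a single cycle with $N(\lambda)\ge4$ forces Gaussian shocks. This also excludes Student's $t$ and stable shocks, to which a theorem requiring all moments does not apply. Theorem \ref{multi} i) gives the same conclusion for any component with $N(\lambda_j)\ge N_K$ in a sum of $K$ independent cycles.

\subsection{Nonlinear coordinates}
One might keep Gaussian marginals and change only the serial copula of each coordinate. For $N(\lambda)\ge5$, Theorem \ref{main} shows that this either destroys strict stationarity or leaves $\{y_t\}$ Gaussian. At these frequencies, a strictly stationary non-Gaussian cycle with strictly stationary coordinates requires dependence between the coordinates. The spherical and polar constructions of \citet{Lenart} introduce such dependence.

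\section*{Appendix}

We use the following classical theorems. For the first two see \citet{Lukacs}, and for the third see \citet[Chapter II]{Widder}.
\begin{itemize}
\item \emph{Cram\'er.} If a sum of independent random vectors is Gaussian, then so is each summand.
\item \emph{Marcinkiewicz.} A characteristic function that is the exponential of a polynomial is Gaussian.
\item \emph{Landau.} Let $B$ be continuous on $[0,1]$ and nonnegative near $0$. If $\int_0^1B(u)u^{-z-1}du$ has a finite abscissa of convergence, then this real point is a singularity of the function it defines.
\item \emph{Descartes' rule.} A sum $\sum_ia_ib_i^z$ with real $a_i\neq0$ and $0<b_1<\dots<b_n$ has at most as many real zeros, counted with multiplicity, as $(a_i)$ has sign changes.
\end{itemize}

For a random variable $X$ whose characteristic function $\phi$ has no zero on $[0,1]$, put
\[
A_X(u)=-\log|\phi(u)|^2,\qquad L_X(z)=\int_0^1A_X(u)u^{-z-1}du,\quad \mathrm{Re}\,z<0 .
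\]
Any finite family of variables meets this condition after a common rescaling, which we make without further mention. For $0\le c\le1$, with the convention $0^z=0$, a change of variable shows that
\begin{equation}
\int_0^1A_X(cu)u^{-z-1}du-c^zL_X(z)\quad\text{extends to an entire function.}\label{scale}
\end{equation}
The first two lemmas adapt the method of \citet{Linnik}.

\begin{lemma}\label{mellin}
Suppose that $L_X$ extends meromorphically to $\CC$, and that its poles on $(0,\infty)$ are finite in number, simple, and located at even integers. Then $X$ is Gaussian.
\end{lemma}

\begin{proof}
Let $Z$ be the difference of two independent copies of $X$, with characteristic function $\psi=|\phi|^2$. By Cram\'er's theorem it is enough to show that $Z$ is Gaussian.

Suppose that $EZ^{2k}<\infty=EZ^{2k+2}$ for some integer $k\ge0$. Let $p$ be the Taylor polynomial of $\psi$ of order $2k$, and let $r=(-1)^{k+1}(\psi-p)$. Then $r(u)=o(u^{2k})$ as $u\to0$, and $r(u)=E\rho(uZ)$, where
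\[
\rho(x)=(-1)^{k+1}\Big(\cos x-\sum_{j=0}^k\frac{(-x^2)^j}{(2j)!}\Big)\ge0 .
\]
By Fatou's lemma, $r(u)/u^{2k+2}\to\infty$. Let $q$ be the Taylor polynomial of order $2k$ of the even function $-\log p$, and let $B=(-1)^k(A_X-q)$. Then $B(u)=r(u)(1+o(1))+O(u^{2k+2})$, so
\[
B(u)=o(u^{2k}),\qquad B(u)/u^{2k+2}\to\infty .
\]
The integral $\tilde B(z)=\int_0^1B(u)u^{-z-1}du$ converges for $\mathrm{Re}\,z<2k$. It differs from $\pm L_X$ by a rational function with poles in $\{2,\dots,2k\}$, so it extends meromorphically. The first relation gives $(2k-z)\tilde B(z)\to0$ as $z\uparrow2k$, so $2k$ is not a pole. There is no pole in $(2k,2k+2)$ either, and by Landau's theorem the integral converges for all $z<2k+2$. The second relation now gives $(2k+2-z)\tilde B(z)\to\infty$ as $z\uparrow2k+2$. This is impossible, since the pole there is at most simple.

Thus $Z$ has all moments, and $A_X(u)=\sum_{j=1}^kq_ju^{2j}+O(u^{2k+2})$ for every $k$. The residue of $L_X$ at $2j$ is $-q_j$, so only finitely many $q_j$ are nonzero. The moment series of $\psi$ is then the Taylor series of the entire function $\exp(-\sum_jq_ju^{2j})$. A characteristic function equals its moment series when that series converges everywhere, so Marcinkiewicz's theorem applies.
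\end{proof}

\begin{lemma}\label{scalar}
Let $N(\lambda)\ge4$, and let $U,V$ be independent random variables such that $U\cos\theta+V\sin\theta$ has the same law for all $\theta\in\lambda\Z$. Then $U$ and $V$ have the same zero-mean Gaussian distribution.
\end{lemma}

\begin{proof}
The numbers $|\cos\lambda|$ and $|\cos2\lambda|$ are distinct and less than $1$. Call them $0\le c_1<c_2<1$, and let $s_i=\sqrt{1-c_i^2}$. We have $A_U(u)=A_U(c_iu)+A_V(s_iu)$. By \eqref{scale}, $(1-c_i^z)L_U(z)-s_i^zL_V(z)$ extends to an entire function for $i=1,2$. Hence so do $\Delta L_U$ and $\Delta L_V$, where
\begin{equation}
\Delta(z)=(1-c_1^z)s_2^z-(1-c_2^z)s_1^z=-s_1^z+s_2^z+(c_2s_1)^z-(c_1s_2)^z. \label{Delta}
\end{equation}
Of the four bases, $s_1$ is strictly the largest and $c_1s_2$ is strictly the smallest. If $c_1>0$, there are two sign changes and $\Delta(0)=\Delta(2)=0$. If $c_1=0$, there is one sign change and $\Delta(2)=0$. In both cases Descartes' rule shows that $2$ is the only positive zero and that it is simple. By Lemma \ref{mellin}, $U$ and $V$ are Gaussian. Comparing means and variances at $\theta=0,\pm\lambda$ finishes the proof.
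\end{proof}

The next lemma is the main step.

\begin{lemma}\label{vector}
Let $\theta_1,\dots,\theta_d\in\lambda\Z$ be distinct modulo $\pi$, and put
\[
\bC_\theta=\diag(\cos(\theta_i+\theta))_{i\le d},\qquad \bS_\theta=\diag(\sin(\theta_i+\theta))_{i\le d}.
\]
Let $U,V$ be independent random vectors in $\R^d$ such that $Y(\theta)=\bC_\theta U+\bS_\theta V$ has the same law for all $\theta\in\lambda\Z$. If $N(\lambda)\ge5$, this law is Gaussian. The same holds if $N(\lambda)=4$ and all $\theta_i\in\frac\pi2\Z$.
\end{lemma}

\begin{proof}
By Lemma \ref{scalar}, all entries of $U$ and $V$ are Gaussian. This settles $d=1$. We proceed by induction, so let $d\ge2$ and assume that every proper subvector of $Y=Y(0)$ is Gaussian.

For $X\in\{U,V,Y\}$ the function $\log Ee^{s'X}$ is finite on $\R^d$ by H\"older's inequality, and hence it is real-analytic and convex. Let $h_X$ be this function minus its Taylor polynomial of order two at $0$. We must show that $h=h_Y$ vanishes. With $\Sigma$ the covariance matrix of $Y$, we have
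\begin{equation}
h(s)=h_U(\bC_\theta s)+h_V(\bS_\theta s)\quad(\theta\in\lambda\Z),\qquad \nabla^2h\succeq-\Sigma. \label{hh}
\end{equation}
By the induction hypothesis, $h(s)=0$ whenever some $s_i=0$.

\emph{Step 1: invariance.} Suppose that the $i$th diagonal entry of $\bS_\theta$ is zero. The other entries of $\bS_\theta V$ form an independent summand of a proper subvector of $Y(\theta)$. By Cram\'er's theorem $\bS_\theta V$ is Gaussian, so $h_V(\bS_\theta s)\equiv0$. The same argument applies to $\bC_\theta U$. Taking $\theta=-\theta_j$ in \eqref{hh} gives
\[
h(s)=h_U(\bC_{-\theta_j}s),\qquad j=1,\dots,d .
\]
If some $\bC_{-\theta_j}$ is singular, then $h=0$. This covers the assertion for $N(\lambda)=4$. From now on we may assume that $c_{ij}=|\cos(\theta_i-\theta_j)|$ lies in $(0,1)$ for all $i\ne j$. Then
\[
h(\bD_{jk}s)=h(s),\qquad \bD_{jk}=\bC_{-\theta_k}^{-1}\bC_{-\theta_j},
\]
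and the $i$th diagonal entry of $\bD_{jk}$ has modulus $c_{ij}/c_{ik}$.

\emph{Step 2: convexity.} Let $\bD$ be diagonal with $h(\bD s)\equiv h(s)$, and let $I=\{i:|\bD_{ii}|<1\}$. If $v$ is supported on $I$, then by \eqref{hh}
\[
v'\nabla^2h(s)v=(\bD^nv)'\,\nabla^2h(\bD^ns)\,(\bD^nv)\ge-(\bD^nv)'\Sigma(\bD^nv)\to0\qquad(n\to\infty).
\]
So $h$ is jointly convex in $(s_i)_{i\in I}$ when the other variables are fixed.

\emph{Step 3: the case $d\ge3$.} Relabel so that $c_{23}\ge\max(c_{12},c_{13})$. The second and third diagonal entries of $\bD_{12}\bD_{13}$ have moduli $c_{12}^2/c_{23}<1$ and $c_{13}^2/c_{23}<1$. Fix the variables other than $s_2,s_3$ and write $g(s_2,s_3)=h(s)$. By Step 2, $g$ is convex, and it vanishes on both axes. Hence
\[
g(s_2,s_3)\le\tfrac12g(2s_2,0)+\tfrac12g(0,2s_3)=0,\qquad g(s_2,s_3)+g(-s_2,-s_3)\ge2g(0,0)=0 .
\]
Therefore $g=0$, and so $h=0$.

\emph{Step 4: the case $d=2$.} Let $c=\cos(\theta_1-\theta_2)$, so that $0<|c|<1$ and $\bD_{12}=\diag(1/c,c)$. By invariance, the Taylor series of $h$ has the form $\sum_{n\ge2}\kappa_n(s_1s_2)^n$. By Step 2, $h$ is convex in $s_2$. Put
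\[
Q(\theta)=\sin(\theta_1+\theta)\sin(\theta_2+\theta)=\tfrac12\big(c-\cos(\theta_1+\theta_2+2\theta)\big).
\]
The corresponding product of cosines is $c-Q(\theta)$. If $a_n$ and $b_n$ are the coefficients of $(s_1s_2)^n$ in $h_U$ and $h_V$, then \eqref{hh} gives
\[
\kappa_n=a_n(c-Q(\theta))^n+b_nQ(\theta)^n,\qquad\theta\in\lambda\Z .
\]
The angle $2\theta$ takes $N(\lambda)\ge5$ values modulo $2\pi$, so $Q$ takes at least three values. One of them is $Q(-\theta_1)=0$, which gives $\kappa_n=a_nc^n$. Two others give
\[
b_n=a_n\big(x^n-(x-1)^n\big)
\]
for two different numbers $x=c/Q(\theta)$. For even $n$, the function $x^n-(x-1)^n$ is strictly increasing on $\R$. Hence $a_n=0$ and $\kappa_n=0$ for all even $n$. By analyticity, $h$ is odd in $s_2$. An odd convex function is linear, so $\kappa_n=0$ for all $n\ge2$, and $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\{y_t\}$ be strictly stationary, and consider a finite sum $\sum_{t\in T}u_ty_t$. Split $T$ into classes $T_1,\dots,T_d$ according to the value of $\lambda t$ modulo $\pi$. Choose $t_i\in T_i$ and put $\theta_i=\lambda t_i$. For $t\in T_i$, the number $e_t=\cos\lambda(t-t_i)$ is $\pm1$. Define
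\[
U_i=\sum_{t\in T_i}e_tu_t\alpha_t,\qquad V_i=\sum_{t\in T_i}e_tu_t\beta_t .
\]
The coordinates are jointly strictly stationary, so $(\sum_{t\in T_i}u_ty_{t+n})_{i\le d}$ has the law of $\bC_{\lambda n}U+\bS_{\lambda n}V$. This law does not depend on $n$. By Lemma \ref{vector}, $\sum_{t\in T}u_ty_t$ is Gaussian. So $\{y_t\}$ is a Gaussian process, and Cram\'er's theorem gives ii).

By Lemma \ref{scalar}, the coordinates have zero means and finite variances. If $\gamma_\alpha$ and $\gamma_\beta$ are their autocovariance functions, then
\begin{equation}
E(y_ty_{t+\tau})=\tfrac12(\gamma_\alpha+\gamma_\beta)(\tau)\cos\lambda\tau+\tfrac12(\gamma_\alpha-\gamma_\beta)(\tau)\cos\lambda(2t+\tau). \label{cov}
\end{equation}
The last cosine is not constant in $t$, so $\gamma_\alpha=\gamma_\beta$, which proves i). Conversely, i) and ii) make $\{y_t\}$ a zero-mean Gaussian process, and by \eqref{cov} it is stationary.
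\end{proof}

\begin{proof}[Proof of Theorem \ref{exceptional}]
The first assertion of i) is Lemma \ref{scalar}. The second follows from Theorem \ref{main} if $N(\lambda)\ge5$. If $N(\lambda)=4$, repeat the first paragraph of the preceding proof with $T\subset2\Z$. Then all $\theta_i\in\frac\pi2\Z$, and Lemma \ref{vector} still applies. Parts ii) and iii) are Examples \ref{ex8} and \ref{ex3}.
\end{proof}

For several frequencies we need a version of Lemma \ref{scalar} that is uniform over all sufficiently dense sets of angles. Write $\TT=\R/2\pi\Z$.

\begin{lemma}\label{dense}
Let $H\ne\{0\}$ be a closed connected subgroup of $\TT^K$, and let $J$ be the set of $j$ such that $x_j$ is not identically zero on $H$. There is $\varepsilon=\varepsilon(H)>0$ with the following property. Let $\Theta\subset H$ be $\varepsilon$-dense in $H$, and let $U_j,V_j$, $j\in J$, be independent random variables. If the characteristic functions of
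\begin{equation}
\sum_{j\in J}(U_j\cos x_j+V_j\sin x_j),\qquad x\in\Theta, \label{forms}
\end{equation}
all agree on a fixed neighbourhood of zero, then all $U_j$ and $V_j$ are Gaussian.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_n$ be the distinct functions on $H$ among $|\cos x_j|$ and $|\sin x_j|$, $j\in J$, and let $g_0=1$. Let $H^*$ be the dense open set where none of them vanishes. For $i\ge1$, let $X_i$ be the sum of those $U_j$ and $V_j$ whose coefficient has modulus $g_i$. Let $X_0$ be one of the variables \eqref{forms}. After rescaling, $A_{X_0}(u)=\sum_{i\ge1}A_{X_i}(g_i(x)u)$ for $u\in[0,1]$ and $x\in\Theta$. Put
\[
\bg(x,z)=(g_0(x)^z,\dots,g_n(x)^z),\qquad \bL=(-L_{X_0},L_{X_1},\dots,L_{X_n})' .
\]
By \eqref{scale},
\begin{equation}
\bg(x,z)\bL(z)\ \text{ extends to an entire function for each }x\in\Theta\cap H^*. \label{system}
\end{equation}
By Cram\'er's theorem it is enough to verify the hypothesis of Lemma \ref{mellin} for each $X_i$. Below, a \emph{tuple} is a point $(x^0,\dots,x^n)\in(H^*)^{n+1}$. We shall require $\Theta^{n+1}$ to meet finitely many nonempty open sets of tuples. These sets depend only on $H$, so the requirement holds when $\varepsilon$ is small.

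\emph{Step 1: large $z$.} The $g_i^2$ are distinct real-analytic functions on the connected group $H$, each with maximum $1$. So no ratio $g_i/g_{i'}$ with $i\ne i'$ is constant on a nonempty open set. Hence there is a tuple for which the products $\prod_lg_{\sigma(l)}(x^l)$, over all permutations $\sigma$ of $\{0,\dots,n\}$, are distinct. The expansion of $\det[g_i(x^l)^z]$ then has a single dominant term as $z\to+\infty$. So there is $z_1>0$ such that the determinant has no zero in $[z_1,\infty)$, for this tuple and for all nearby ones. Solving \eqref{system} at a nearby tuple in $\Theta^{n+1}$ shows that $\bL$ is meromorphic on $\CC$ with no pole in $[z_1,\infty)$.

\emph{Step 2: linear relations.} Let $z_0>0$. We claim that each of the following identities on $H^*$ forces $a_1=\dots=a_n=0$:
\[
\sum_{i=0}^na_ig_i^{z_0}=0\quad\text{if }z_0\notin2\Z,\qquad\quad
\sum_{i=0}^n(a_i\log g_i+b_i)g_i^{z_0}=0\quad\text{if }z_0\in2\Z .
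\]
The tangent space of $H$ is spanned by integer vectors. Choose an integer vector $k$ in it that avoids each hyperplane $k_j=0$ or $k_j=\pm k_{j'}$ not containing that space. Along the curve $x=\theta k$, the functions $g_1,\dots,g_n$ become distinct functions of the form $|\cos m\theta|$ or $|\sin m\theta|$ with integers $m\ge1$.

Suppose the claim fails. Let $\theta_0$ be the least positive zero of the functions $g_i$ with $i\ge1$ and $a_i\ne0$, and put $\omega=\pi/(2\theta_0)$ and $v=\theta-\theta_0$. Among these functions, only $|\cos\omega\theta|=|\sin\omega v|$ and $|\sin2\omega\theta|=|\sin2\omega v|$ can vanish at $\theta_0$. Let $a$ and $a'$ be their coefficients $a_i$, taken as zero if the function is absent. They are not both zero. Near $v=0$,
\[
a|\sin\omega v|^{z_0}+a'|\sin2\omega v|^{z_0}=|v|^{z_0}w(v),\qquad
w(v)=\Big(\frac{\sin\omega v}{v}\Big)^{z_0}\big(a+a'(2\cos\omega v)^{z_0}\big),
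\]
where $w$ is analytic and not identically zero. Up to a function analytic at $v=0$, the left side of the identity is $|v|^{z_0}w(v)$ in the first case and $v^{z_0}w(v)\log|v|$ in the second. Neither extends analytically to $v=0$. This contradiction proves the claim.

\emph{Step 3: bounded $z$.} Fix $z_0\in[0,z_1]$. If the entries of $\bg(\cdot,z_0)$ are linearly dependent, we perform a \emph{reduction}. We multiply $\bg$ on the right by a constant invertible matrix, so that at $z_0$ some entries vanish identically and the rest are linearly independent. Then we divide the former by $z-z_0$. The new entries are still entire in $z$ and continuous on $H^*\times\CC$. Each reduction lowers the order of vanishing at $z_0$ of the determinant formed at the tuple of Step 1. So after finitely many reductions, say $r$, we obtain a row $\tilde\bg(x,z)=\bg(x,z)\bW(z)$ whose entries are linearly independent at $z_0$. The matrix $\bW$ is holomorphic and invertible off $z_0$, and has a pole of order at most $r$ at $z_0$.

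If $z_0$ is positive and not an even integer, then $r=0$ by Step 2. If $z_0$ is a positive even integer, then $r\le1$. To see this, let $\mathcal K=\{a:\sum_ia_ig_i^{z_0}=0\}$. After one reduction, a linear relation at $z_0$ is an identity of the second type in Step 2, with $a\in\mathcal K$ and $b$ in a fixed complement of $\mathcal K$. Step 2 gives $a_1=\dots=a_n=0$. Then $a_0=0$ because $a\in\mathcal K$. It follows that $b\in\mathcal K$, and so $b=0$.

By linear independence, the square matrix with rows $\tilde\bg(x^l,z_0)$ is invertible for some tuple. It stays invertible for all nearby tuples and all $z$ in a disc about $z_0$. Using \eqref{system} at a nearby tuple in $\Theta^{n+1}$, we find that $\bW^{-1}\bL$ is holomorphic in this disc. So the only possible pole of $\bL$ there is $z_0$, and its order is at most $r$. Finitely many such discs cover $[0,z_1]$. Together with Step 1, this shows that the positive poles of $\bL$ are finite in number, simple, and located at even integers.
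\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
Let $G$ be the closure of $\{n(\lambda_1,\dots,\lambda_K):n\in\Z\}$ in $\TT^K$. Shifting time and passing to the limit shows that, for every $x\in G$, the process
\begin{equation}
\sum_{j=1}^K\big(\alpha_{j,t}\cos(\lambda_jt+x_j)+\beta_{j,t}\sin(\lambda_jt+x_j)\big),\qquad t\in\Z, \label{shifted}
\end{equation}
has the law of $\{y_t\}$.

\emph{Part i).} Suppose that no $N_K$ exists. After relabelling, there is a sequence of models with $N(\lambda_1^{(r)})\ge r$ in which $\alpha_{1,0}$ or $\beta_{1,0}$ is not Gaussian. Along a subsequence, their groups $G_r$ converge in the Hausdorff metric to a closed subgroup $G_\infty$. Let $H$ be its identity component, which is open and of finite index in $G_\infty$.

The group $G_\infty$ is the common kernel of finitely many characters $\TT^K\to\TT$. For large $r$, each of them maps $G_r$ to a subgroup of $\TT$ contained in a short arc about zero, and hence to $\{0\}$. So $G_r\subset G_\infty$ for large $r$. The coordinate $x_1$ takes at least $r$ values on $G_r$. It therefore takes infinitely many values on $G_\infty$, and it is not identically zero on $H$. Moreover, $\Theta=G_r\cap H$ is $\varepsilon(H)$-dense in $H$ for large $r$.

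Fix such an $r$, and take $t=0$ and $x\in\Theta$ in \eqref{shifted}. The components with $x_j\equiv0$ on $H$ contribute a fixed independent summand, whose characteristic function can be cancelled near zero. Lemma \ref{dense} shows that $\alpha_{1,0}$ and $\beta_{1,0}$ are Gaussian, a contradiction.

\emph{Part ii).} Let $J$ now be the set of $j$ with $\lambda_j/\pi$ irrational. On the rational span of $\pi,\lambda_1,\dots,\lambda_K$, choose a $\mathbb Q$-linear functional $\ell$ with $\ell(\pi)=0$ and $\ell(\lambda_j)\ne0$ for all $j\in J$. Scale it so that all $k_j=\ell(\lambda_j)$ are integers. Note that $k_j=0$ for $j\notin J$. If integers $n_j$ satisfy $\sum_jn_j\lambda_j\in2\pi\Z$, then $\sum_jn_jk_j=0$. By Kronecker's theorem, $\theta k\in G$ for every real $\theta$.

For $x=\theta k$, write \eqref{shifted} as $w_t^\theta+v_t$, where $w_t^\theta$ is the sum over $j\in J$. The process $\{v_t\}$ is independent of $\{w^\theta_t\}$ and does not depend on $\theta$. Fix a finite $T\subset\Z$. Cancelling the characteristic function of $(v_t)_{t\in T}$, we see that the characteristic function of $(w^\theta_t)_{t\in T}$ does not depend on $\theta$ in a fixed neighbourhood of zero.

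Let $M$, $M_j$ and $M_j^*$ be the moment generating functions of $(w_t^0)_{t\in T}$, $(\alpha_{j,t})_{t\in T}$ and $(\beta_{j,t})_{t\in T}$, for $j\in J$. By part i) and H\"older's inequality, they are entire and bounded by $Ce^{C\|s\|^2}$ for some $C$. With $\bC_{j,\theta}=\diag(\cos(\lambda_jt+k_j\theta))_{t\in T}$ and $\bS_{j,\theta}=\diag(\sin(\lambda_jt+k_j\theta))_{t\in T}$, we have
\begin{equation}
M(s)=\prod_{j\in J}M_j(\bC_{j,\theta}s)\,M_j^*(\bS_{j,\theta}s) \label{product}
\end{equation}
for real $\theta$ and small purely imaginary $s$. Both sides are entire, so \eqref{product} holds for all $s\in\CC^T$ and $\theta\in\CC$.

Suppose that $M_j(z)=0$ for some $z\in\CC^T$. Let $\theta\to\infty$ along the imaginary axis. Since $k_j\neq0$, all diagonal entries of $\bC_{j,\theta}$ tend to infinity in modulus. The points $\bC_{j,\theta}^{-1}z$ thus tend to $0$, and by \eqref{product} they are zeros of $M$. This contradicts $M(0)=1$. So $M_j$ has no zeros, and likewise $M_j^*$. By Hadamard's factorization theorem, the moment generating function of any real linear combination of $(\alpha_{j,t})_{t\in T}$ or of $(\beta_{j,t})_{t\in T}$ is the exponential of a polynomial of degree at most two. Both processes are therefore Gaussian.

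By \eqref{product}, the law of the Gaussian process $\{w_t^\theta\}$ does not depend on $\theta$. Averaging over $\theta\in[0,2\pi]$ shows that its mean is zero and that its covariance at lag $\tau$ is $\frac12\sum_{j\in J}(\gamma_{\alpha_j}+\gamma_{\beta_j})(\tau)\cos\lambda_j\tau$. So it is stationary. Its characteristic functions have no zeros, and dividing those of $\{y_t\}$ by them shows that $\{v_t\}$ is strictly stationary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{seasonal}]
Let $\mathcal E$ be the space of real even sequences on $\Z$ with period $N(2\pi/q)$. This number is $q$ for odd $q$ and $q/2$ for even $q$. For $p>0$ define a linear map $\Lambda_p:\R^{2K}\to\mathcal E$ by
\[
\Lambda_p(a,b)(t)=\sum_{j=1}^K\big(a_j|\cos\lambda_jt|^p+b_j|\sin\lambda_jt|^p\big).
\]
The range of $\Lambda_2$ contains the constants and the sequences $\cos(4\pi jt/q)$, $1\le j\le K$, which together span $\mathcal E$. Also, $\Lambda_2$ maps $(1,\dots,1)$ to the constant $K$. Since $\Lambda_p$ is continuous in $p$, it has a right inverse that is continuous near $p=2$. So for $p$ close to $2$, the equation $\Lambda_p(a,b)\equiv K$ has a solution with all entries positive.

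For such a $p<2$, take independent IID coordinates with characteristic functions $e^{-a_j|u|^p}$ and $e^{-b_j|u|^p}$. Then $\{y_t\}$ is IID with characteristic function $e^{-K|u|^p}$. For $q=2K+1$ we have $N(\lambda_1)=2K+1$, which gives the last assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ejsmont(2016)]{Ejsmont} Ejsmont, W. (2016). A characterization of the normal distribution by the independence of a pair of random vectors. arXiv:1601.00078.

\bibitem[Ghurye and Olkin(1973)]{GO} Ghurye, S. G. and Olkin, I. (1973). Identically distributed linear forms and the normal distribution. \emph{Advances in Applied Probability}, 5:138--152.

\bibitem[Hannan(1964)]{Hannan} Hannan, E. J. (1964). The estimation of a changing seasonal pattern. \emph{Journal of the American Statistical Association}, 59:1063--1077.

\bibitem[Kagan et al.(1973)]{KLR} Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

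\bibitem[Lenart(2024)]{Lenart} Lenart, {\L}. (2024). Properties of stationary cyclical processes. arXiv:2405.08907.

\bibitem[Linnik(1953)]{Linnik} Linnik, Yu. V. (1953). Linear forms and statistical criteria, I, II (in Russian). \emph{Ukrainskii Matematicheskii Zhurnal}, 5:207--243, 247--290.

\bibitem[Lukacs(1970)]{Lukacs} Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd edition. Griffin.

\bibitem[Manjunath and Parthasarathy(2011)]{MP} Manjunath, B. G. and Parthasarathy, K. R. (2011). A note on Gaussian distributions in $\R^n$. arXiv:1108.1647.

\bibitem[P\'olya(1923)]{Polya} P\'olya, G. (1923). Herleitung des Gau{\ss}schen Fehlergesetzes aus einer Funktionalgleichung. \emph{Mathematische Zeitschrift}, 18:96--108.

\bibitem[Proietti and Maddanu(2024)]{PM} Proietti, T. and Maddanu, F. (2024). Modelling cycles in climate series: the fractional sinusoidal waveform process. \emph{Journal of Econometrics}, 239(1).

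\bibitem[Sarmanov and Bratoeva(1967)]{SB} Sarmanov, O. V. and Bratoeva, Z. N. (1967). Probabilistic properties of bilinear expansions of Hermite polynomials. \emph{Theory of Probability and Its Applications}, 12:470--481.

\bibitem[Widder(1941)]{Widder} Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press.

\end{thebibliography}

\end{document}
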